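\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}

\numberwithin{equation}{section}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newtheorem{alem}{Lemma}
\numberwithin{alem}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\dy}{\,\mathrm{d}y}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yo}{y_{\mathrm{obs}}}
\newcommand{\ths}{\theta_\star}
\newcommand{\psis}{\psi_\star}
\newcommand{\them}{\hat\theta_m}
\newcommand{\ef}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hess}{\nabla^2}
\newcommand{\topr}{\xrightarrow{\mathrm{p}}}
\newcommand{\tod}{\xrightarrow{\mathrm{d}}}

\begin{document}
\pagestyle{plain}

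\title{Adaptive Monte Carlo Maximum Likelihood:\\
a Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Miasojedow, Niemiro, Palczewski and Rejchel showed that the Monte Carlo maximum likelihood
estimator based on adaptive importance sampling is asymptotically normal. We give a short,
self-contained proof of this theorem under weaker assumptions. One application of dominated
convergence to a characteristic function yields both the law of large numbers for the Hessian
and the central limit theorem for the score. Neither moments of order above two nor a prior rate
of convergence are needed. We also reduce the companion theorem, on resampling and MCMC, to the
implicit function theorem. That theorem needs a condition on covariances which is absent from its
original statement, as we show by an example.
\end{abstract}

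\section{Introduction}

The likelihood of a Markov random field, like that of many other models for dependent data,
contains a norming constant which cannot be computed. Monte Carlo maximum likelihood (MCML)
replaces this constant by an importance sampling average and maximizes the resulting function.
For a fixed instrumental distribution, the asymptotic theory of the method is due to Geyer and
Thompson \cite{GT} and Geyer \cite{Geyer}.

Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} let the instrumental distribution depend
on earlier draws. Their main result \cite[Theorem 3]{MNPR} says that if this distribution converges,
then the estimator has the same normal limit as if the limiting distribution had been used
throughout. The proof imports three general results and checks the hypotheses of each: a strong law
for martingales \cite{HH}, a martingale central limit theorem (CLT) \cite{Helland}, and a theorem on
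maximizers of locally quadratic random functions \cite{Pollard}. Related results for adaptive
estimates of integrals \cite{LL}, \cite{DP} and of roots \cite{HJLF} also go through a martingale CLT.

The proof below uses none of these three results. We add two importance sampling averages, one on
the scale of the CLT and the other on the scale of the law of large numbers. The conditional
characteristic function of each summand is an explicit integral, and a single bound on its integrand
gives both limit theorems (Proposition \ref{Averages}). There is no truncation or stopping, and no
Lindeberg or Lyapunov condition to check. The only tools taken for granted are calculus, dominated
convergence, L\'evy's continuity theorem and Slutsky's lemma. Section \ref{AIS}, together with a
lemma of a few lines in the Appendix, contains the whole proof. Section \ref{General} treats the
companion result \cite[Theorem 4]{MNPR}.

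Two of the ingredients are classical. The lemma in the Appendix is the bounded case of a standard
device for dependent sums, see Brown \cite{Brown} and Jakubowski \cite{Jak}. Linearization of the
score equation is Cram\'er's method \cite{Cramer}. It has been applied to non-adaptive MCML in
\cite{Geyer} and \cite{MNR}, where consistency without a rate is also enough. Our contribution is the
joint computation in Proposition \ref{Averages}, and the reduction and the example in
Section \ref{General}.

\section{Adaptive Importance Sampling}\label{AIS}

Let $f_\theta$, $\theta\in\Theta\subset\Rl^d$, be nonnegative functions on a measure space
$(\Y,\mathrm{d}y)$, with finite positive integrals $c(\theta)=\int f_\theta(y)\dy$. The observation
$\yo$ is fixed, so all randomness comes from the simulation. We write $\ths$ for the maximizer of
\[
 \ell(\theta)=\log f_\theta(\yo)-\log c(\theta).
\]
Given instrumental probability densities $h_\psi$, $\psi\in\Psi$, the algorithm of \cite{MNPR}
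repeats two steps for $j=1,2,\ldots$

\begin{center}
 \tt Algorithm AdapIS
\end{center}
\begin{enumerate}\tt
\item Select $\psi_j$ using the results of the earlier stages.
\item Generate $Y_j$ from $h_{\psi_j}$.
\end{enumerate}

Formally, there is a filtration $(\ef_j)$ such that $\psi_j$ is $\ef_{j-1}$-measurable, $Y_j$ is
$\ef_j$-measurable, and $Y_j$ has conditional density $h_{\psi_j}$ given $\ef_{j-1}$. For a scalar,
vector or matrix function $\varphi$ on $\Y$ put
\[
 I_m(\varphi)=\frac1m\sum_{j=1}^m\frac{\varphi(Y_j)}{h_{\psi_j}(Y_j)}.
\]
The MCML estimator $\them$ maximizes, at least with probability tending to one, the function
\begin{equation}\label{MClik}
 \ell_m(\theta)=\log f_\theta(\yo)-\log\hat c_m(\theta),
\end{equation}
where $\hat c_m(\theta)=I_m(f_\theta)$.

\subsection{One limit theorem for the averages $I_m$}

Only two properties of the algorithm matter here.

\begin{ass}\label{Cont}
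Each of the functions $\psi\mapsto h_\psi(y)$, $y\in\Y$, is positive and continuous.
\end{ass}

\begin{ass}\label{Conv}
The sequence $\psi_j$ converges almost surely to a non-random $\psis\in\Psi$.
\end{ass}

Throughout the paper, normal distributions are allowed to be degenerate.

\begin{prop}\label{Averages}
Let Assumptions \ref{Cont} and \ref{Conv} hold. Let $a$, $b$, $g$ be integrable real functions on
$\Y$ such that $\int a\dy=0$ and $a^2/h_\psi\le g$ for all $\psi$. Then
\[
 \sqrt m\,I_m(a)+I_m(b)\tod\No\left(\int b\dy,\ \int\frac{a^2}{h_{\psis}}\dy\right).
\]
\end{prop}

\begin{proof}
We may multiply $a$ and $b$ by a common constant, so it suffices to show that the characteristic
function of the left-hand side at the point $1$ tends to $\ee^\lambda$, where
$\lambda=\int\big(\ii b-a^2/(2h_{\psis})\big)\dy$.

Write $h_j=h_{\psi_j}$, $u_j=a/(\sqrt m\,h_j)$ and $v_j=b/(mh_j)$. The left-hand side is the sum of
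$X_{m,j}=u_j(Y_j)+v_j(Y_j)$ over $j\le m$. Since $\int u_jh_j\dy=0$,
\[
 \lambda_{m,j}:=m\,\Ex\big(\ee^{\ii X_{m,j}}-1\,\big|\,\ef_{j-1}\big)=\int G_{m,j}\dy,
 \quad G_{m,j}=mh_j\big(\ee^{\ii(u_j+v_j)}-1-\ii u_j\big).
\]
By Lemma \ref{Product} in the Appendix, we only need that the $\lambda_{m,j}$ are bounded by a
constant and that their averages over $j\le m$ tend to $\lambda$.

For real $u,v$ we have $|\ee^{\ii(u+v)}-\ee^{\ii u}|\le|v|$ and $|\ee^{\ii u}-1-\ii u|\le u^2/2$.
Hence
\begin{equation}\label{Bound}
 |G_{m,j}|\le|b|+\frac{a^2}{2h_j}\le|b|+\frac g2,
\end{equation}
which gives boundedness. Next, fix a trajectory with $\psi_j\to\psis$ and a point $y$. The positive
numbers $h_j(y)$ tend to $h_{\psis}(y)>0$, so they are bounded away from zero. Expanding the
exponential, we get
\[
 G_{m,j}(y)=\ii b(y)-\frac{a(y)^2}{2h_j(y)}+O(m^{-1/2})\quad\text{uniformly in }j.
\]
Thus $m^{-1}\sum_{j\le m}G_{m,j}\to\ii b-a^2/(2h_{\psis})$ at every $y$. By \eqref{Bound} and
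dominated convergence, $m^{-1}\sum_{j\le m}\lambda_{m,j}\to\lambda$ almost surely. \qed
\end{proof}

The case $a=0$ is a law of large numbers:
\begin{equation}\label{LLN}
 I_m(b)\topr\int b\dy\qquad\text{for every integrable }b.
\end{equation}
It needs no further moment condition, because in the term $|b|$ of \eqref{Bound} the sampling
density has cancelled the importance weight.

\subsection{Central Limit Theorem for $\them$}

Below, $\nabla$ and $\hess$ act on $\theta$, $\|\cdot\|$ is the operator norm, and
\[
 \eta(y)=\nabla f_{\ths}(y)-\frac{\nabla c(\ths)}{c(\ths)}f_{\ths}(y).
\]

\begin{ass}\label{Deriv}
The functions $\theta\mapsto f_\theta(y)$ have two derivatives in a neighbourhood of $\ths$ in
$\Rl^d$, and $\nabla c(\ths)=\int\nabla f_{\ths}\dy$, $\hess c(\ths)=\int\hess f_{\ths}\dy$.
\end{ass}

\begin{ass}\label{Consist}
$\them\topr\ths$.
\end{ass}

\begin{ass}\label{Definite}
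The Hessian $D=\hess\ell(\ths)$ is negative definite.
\end{ass}

\begin{ass}\label{Domin}
There is an integrable $g$ with $|\eta|^2/h_\psi\le g$ for all $\psi$.
\end{ass}

\begin{ass}\label{Equi}
For each $\eps>0$ there is $\delta>0$ such that, with probability tending to one,
\[
 \|\hess\ell_m(\theta)-\hess\ell_m(\ths)\|\le\eps\quad\text{whenever }|\theta-\ths|\le\delta.
\]
\end{ass}

We compare these conditions with the hypotheses of \cite[Theorem 3]{MNPR}. Assumptions \ref{Cont},
\ref{Conv}, \ref{Deriv}, \ref{Definite} and \ref{Equi} appear there with numbers 6, 7, 3, 5 and 9.
In place of Assumption \ref{Consist}, that paper requires $\them-\ths=O_{\mathrm p}(m^{-1/2})$. In
place of Assumption \ref{Domin}, it requires an integrable bound, uniform in $\psi$, for
\[
 \frac{f_{\ths}^{2+\alpha}}{h_\psi^{1+\alpha}},\qquad
 \frac{|\nabla f_{\ths}|^{2+\alpha}}{h_\psi^{1+\alpha}},\qquad
 \frac{\|\hess f_{\ths}\|^{1+\alpha}}{h_\psi^{\alpha}},
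\]
both with $\alpha=0$ and with some $\alpha>0$. The first two bounds with $\alpha=0$ already imply
Assumption \ref{Domin}, since $|\eta|^2\le\mathrm{const}\cdot(|\nabla f_{\ths}|^2+f_{\ths}^2)$.
The next theorem therefore contains \cite[Theorem 3]{MNPR}.

\begin{thm}\label{Main}
Under Assumptions \ref{Cont}--\ref{Equi},
\[
 \sqrt m\,(\them-\ths)\tod\No(0,D^{-1}VD^{-1}),
\]
where
\[
 V=\frac1{c(\ths)^2}\,\VAR_{Y\sim h_{\psis}}\left[\frac{\eta(Y)}{h_{\psis}(Y)}\right]
  =\frac1{c(\ths)^2}\int\frac{\eta\,\eta^\top}{h_{\psis}}\dy.
\]
\end{thm}

\begin{proof}
Step 1: derivatives at $\ths$. The values of $\hat c_m$, $\nabla\hat c_m$, $\hess\hat c_m$ at $\ths$
are $I_m(f_{\ths})$, $I_m(\nabla f_{\ths})$, $I_m(\hess f_{\ths})$. By \eqref{LLN} and
Assumption \ref{Deriv}, they converge in probability to the values of $c$, $\nabla c$, $\hess c$.
Since $\ell_m=\ell+\log c-\log\hat c_m$ and $c(\ths)>0$, it follows that
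\begin{equation}\label{Hessian}
 \hess\ell_m(\ths)\topr D.
\end{equation}
We have $\nabla\ell(\ths)=0$ and $\int\eta\dy=0$. Proposition \ref{Averages} with $b=0$ and
$a=\tau^\top\eta$, for every $\tau\in\Rl^d$, and Slutsky's lemma give
\begin{equation}\label{Score}
 \sqrt m\,\nabla\ell_m(\ths)=-\frac{\sqrt m\,I_m(\eta)}{I_m(f_{\ths})}\tod\No(0,V).
\end{equation}

Step 2: the score equation. Put $\Delta_m=\sqrt m\,(\them-\ths)$ and
$Z_m=-\sqrt m\,D^{-1}\nabla\ell_m(\ths)$. By \eqref{Score}, $Z_m$ has the required limit law. Take
$\eps>0$ with $\kappa=2\eps\|D^{-1}\|\le1/2$, and $\delta$ from Assumption \ref{Equi}. By
Assumption \ref{Consist} and \eqref{Hessian}, with probability tending to one, $\them$ lies in the
open $\delta$-ball around $\ths$ and $\|\hess\ell_m-D\|\le2\eps$ on this ball. Then
$\nabla\ell_m(\them)=0$, and the mean value inequality\footnote{If the derivatives in
Assumption \ref{Deriv} are read as partial derivatives only, move from $\ths$ to $\them$ one
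coordinate at a time. The path stays in the ball, and the bound is multiplied by $\sqrt d$, which
does not affect the argument.} for $\theta\mapsto\nabla\ell_m(\theta)-D\theta$ yields
\[
 |\nabla\ell_m(\ths)+D(\them-\ths)|\le2\eps\,|\them-\ths|.
\]
Thus $|\Delta_m-Z_m|\le\kappa|\Delta_m|$. This forces $|\Delta_m|\le2|Z_m|$, and so
$|\Delta_m-Z_m|\le2\kappa|Z_m|$. As $Z_m$ is bounded in probability and $\kappa$ is arbitrarily
small, $\Delta_m-Z_m\topr0$. \qed
\end{proof}

\section{Adaptive scheme with resampling and MCMC}\label{General}

The second CLT of \cite{MNPR} concerns a more elaborate sampler in a narrower class of models.

\begin{ass}\label{Expo}
The space $\Y$ is finite, with the counting measure, and $f_\theta(y)=\exp[\theta^\top t(y)]$ for
$\theta\in\Theta=\Rl^d$. The set $\Psi\subset\Rl^d$ is compact.
\end{ass}

In this setting the simulation affects $\them$ only through one finite-dimensional average. We can
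therefore use the delta method, and no separate proof of consistency or equicontinuity is required.

\subsection{The sampler as a random vector of weights}

For each $\psi$ let $P_\psi$ be a transition matrix on $\Y$ with $f_\psi P_\psi=f_\psi$. Fix integers
$l,r,n\ge1$ and $s\ge0$. One run of the sampler of \cite{MNPR} with parameter $\psi$ is as follows.

\begin{center}
 \tt Algorithm ISReMC
\end{center}
\begin{enumerate}\tt\raggedright
\item Generate independent $Y_1,\ldots,Y_l$ from $h_\psi$. Let $W_q=f_\psi(Y_q)/h_\psi(Y_q)$ and
$\bar W=(W_1+\dots+W_l)/l$.
\item Pick $Y_1^0,\ldots,Y_r^0$ independently among $Y_1,\ldots,Y_l$, with probabilities
proportional to $W_1,\ldots,W_l$.
\item From each $Y_k^0$ make $s+n$ transitions according to $P_\psi$, obtaining
$Y_k^1,\ldots,Y_k^{s+n}$.
\end{enumerate}

The resulting estimate of $c(\theta)$ is
\[
 \hat d(\theta,\psi)=\frac{\bar W}{rn}\sum_{k=1}^r\sum_{u=s+1}^{s+n}
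 \frac{f_\theta(Y_k^u)}{f_\psi(Y_k^u)}=\sum_{y\in\Y}w(y)f_\theta(y),
\]
where the random vector $w\in\Rl^{\Y}$ does not depend on $\theta$:
\[
 w(y)=\frac{\bar W}{rn\,f_\psi(y)}\sum_{k=1}^r\sum_{u=s+1}^{s+n}\ind\{Y_k^u=y\}.
\]
In these terms, the unbiasedness found in \cite[Lemma 1]{MNPR} takes the following form.

\begin{lemma}\label{Weights}
Under Assumptions \ref{Cont} and \ref{Expo}, $w$ is bounded by a constant independent of $\psi$, and
$\Ex w(y)=1$ for all $y$ and $\psi$.
\end{lemma}

\begin{proof}
Both $f_\psi(y)$ and $h_\psi(y)$ are positive and continuous on the compact set $\Psi\times\Y$, which
gives the bound. Let $\mu_u(y)=\Ex\big(\bar W\ind\{Y_k^u=y\}\big)$. Conditioning on $Y_1,\ldots,Y_l$,
we get $\mu_0(y)=l^{-1}\sum_q\Ex\big(W_q\ind\{Y_q=y\}\big)=f_\psi(y)$. The Markov property gives
$\mu_{u+1}=\mu_uP_\psi$. Hence $\mu_u=f_\psi$ for all $u$, and $\Ex w(y)=1$. \qed
\end{proof}

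\subsection{Asymptotics via the implicit function theorem}

Stage $j$ of the adaptive scheme is a new run of \texttt{ISReMC} with an $\ef_{j-1}$-measurable
parameter $\psi_j$. Let $w_j$ be its vector of weights and $\bar w_m=(w_1+\dots+w_m)/m$. Now $\them$
maximizes \eqref{MClik} with
\[
 \hat c_m(\theta)=\frac1m\sum_{j=1}^m\hat d(\theta,\psi_j)=\sum_y\bar w_m(y)f_\theta(y).
\]
For a run with parameter $\psi$, let $V(\psi)$ be the covariance matrix of
\[
 \xi=\frac1{c(\ths)}\left[\nabla\hat d(\ths,\psi)-\frac{\nabla c(\ths)}{c(\ths)}\hat d(\ths,\psi)\right]
 =\frac1{c(\ths)}\sum_yw(y)\eta(y).
\]

\begin{ass}\label{Stable}
$m^{-1}\sum_{j\le m}V(\psi_j)\topr V(\psis)$.
\end{ass}

This condition is not listed in \cite[Theorem 4]{MNPR}, but it is the covariance hypothesis of the
martingale CLT invoked in the proof there. Example \ref{Counter} shows that it cannot be dropped.
Under Assumptions \ref{Cont}, \ref{Conv} and \ref{Expo} it holds whenever $\psi\mapsto P_\psi$ is
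continuous at $\psis$, as it is for the Gibbs sampler. Indeed, a run has finitely many outcomes, and
their probabilities and the corresponding values of $\xi$ are then continuous at $\psis$. Apart from
Assumption \ref{Stable}, the next statement is \cite[Theorem 4]{MNPR}.

\begin{thm}\label{Second}
Under Assumptions \ref{Cont}, \ref{Conv}, \ref{Definite}, \ref{Expo} and \ref{Stable},
\[
 \sqrt m\,(\them-\ths)\tod\No\big(0,D^{-1}V(\psis)D^{-1}\big).
\]
\end{thm}

\begin{proof}
Let $L(\theta,v)=\theta^\top t(\yo)-\log\sum_yv(y)f_\theta(y)$, and let $\one$ be the vector of ones.
Then $\ell=L(\cdot,\one)$ and $\ell_m=L(\cdot,\bar w_m)$. For $v\in(0,\infty)^{\Y}$ the function $L$
is smooth, and it is concave in $\theta$ by H\"older's inequality. By Assumption \ref{Definite} and
the implicit function theorem, there is a smooth map $T$ near $\one$ such that $T(\one)=\ths$,
$\nabla L(T(v),v)=0$ and $\hess L(T(v),v)$ is negative definite. By concavity, $T(v)$ is the unique
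maximizer of $L(\cdot,v)$. Since
\[
 \nabla L(\ths,v)=-\frac{\sum_yv(y)\eta(y)}{\sum_yv(y)f_{\ths}(y)}
 \qquad\text{and}\qquad\sum_y\eta(y)=0,
\]
implicit differentiation gives
\[
 T(v)-\ths=\frac{D^{-1}}{c(\ths)}\sum_yv(y)\eta(y)+O(|v-\one|^2).
\]
By Lemma \ref{Weights}, the vectors $w_j-\one$ are bounded and have conditional mean zero. They are
therefore orthogonal in $L^2$, and $\Ex|\bar w_m-\one|^2=O(1/m)$. Hence $\them=T(\bar w_m)$ with
probability tending to one, and
\[
 \sqrt m\,(\them-\ths)=D^{-1}\frac1{\sqrt m}\sum_{j=1}^m\xi_j+O_{\mathrm p}(m^{-1/2}),
\]
where $\xi_j$ is the value of $\xi$ at stage $j$.

The $\xi_j$ are bounded, with conditional mean zero and conditional covariance $V(\psi_j)$. For
$\tau\in\Rl^d$ and $X_{m,j}=\tau^\top\xi_j/\sqrt m$ we thus have
\[
 m\,\Ex\big(\ee^{\ii X_{m,j}}-1\,\big|\,\ef_{j-1}\big)=-\tfrac12\tau^\top V(\psi_j)\tau+O(m^{-1/2}),
\]
where the constant in the remainder is non-random and independent of $j$. Lemma \ref{Product} and
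Assumption \ref{Stable} give $m^{-1/2}\sum_{j\le m}\xi_j\tod\No(0,V(\psis))$. \qed
\end{proof}

\begin{exam}\label{Counter}\rm
Let $\Y=\{-1,0,1\}$, $t(y)=y$ and $\yo=0$, so that $\ths=0$ and $D=-2/3$. Take $\Psi=[0,1]$,
$h_\psi\equiv1/3$, $\psi_j=1/j$, $l=r=1$, $s=0$ and $n=2$. First let every $P_\psi$ be the identity
matrix. Then $\xi$ is uniform on $\Y$, $V(\psi)\equiv2/3$, and Theorem \ref{Second} gives
$\sqrt m\,\them\tod\No(0,3/2)$.

Now replace $P_0$ alone by the matrix with all entries $1/3$. The algorithm never uses $P_0$, so the
limit is still $\No(0,3/2)$, and all hypotheses other than Assumption \ref{Stable} still hold.
However, at $\psis=0$ the variable $\xi$ is now the mean of two independent uniform variables.
Therefore $V(\psis)=1/3$ and $D^{-1}V(\psis)D^{-1}=3/4\ne3/2$.
\end{exam}

\appendix

\section{Appendix: a lemma on characteristic functions}

The idea of dividing by the product of conditional characteristic functions is well known, cf.\
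\cite{Brown}, \cite{Jak}. In the bounded case, which is all we use, the complete argument is as follows.

\begin{alem}\label{Product}
Let $S_m=X_{m,1}+\dots+X_{m,m}$, where $X_{m,j}$ is real and $\ef_j$-measurable, and let
$\lambda_{m,j}=m\,\Ex(\ee^{\ii X_{m,j}}-1\,|\,\ef_{j-1})$. Suppose that, for constants $K$ and
$\lambda$,
\[
 |\lambda_{m,j}|\le K\qquad\text{and}\qquad
 \bar\lambda_m=\frac1m\sum_{j=1}^m\lambda_{m,j}\topr\lambda.
\]
Then $\Ex\,\ee^{\ii S_m}\to\ee^\lambda$.
\end{alem}

\begin{proof}
Let $m\ge2K$ and $Q_m=\prod_{j\le m}(1+\lambda_{m,j}/m)$. Since $|\log(1+z)-z|\le|z|^2$ for
$|z|\le1/2$, we have $Q_m=\exp(\bar\lambda_m+R_m)$ with $|R_m|\le K^2/m$. So $1/Q_m$ is uniformly
bounded and tends to $\ee^{-\lambda}$ in probability. Each ratio
$\ee^{\ii X_{m,j}}/(1+\lambda_{m,j}/m)$ is bounded and $\ef_j$-measurable, with conditional mean $1$
given $\ef_{j-1}$. Hence $\Ex(\ee^{\ii S_m}/Q_m)=1$, and
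\[
 \big|\ee^{-\lambda}\,\Ex\,\ee^{\ii S_m}-1\big|\le\Ex\big|\ee^{-\lambda}-1/Q_m\big|\to0
\]
by bounded convergence. \qed
\end{proof}

\end{document}
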